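# A Sharp Threshold for the Collapsing of Efficient Faces in Multiple Objective Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A face F of the decision set of a multiple objective program collapses under the criterion map D when a strictly smaller face has an image of the same dimension. Benson showed that collapsing requires dim F > dim D[F], and asked when it occurs. This article studies the question for p linear criteria and a decision set that contains no line and is given by an m × m linear matrix inequality. An efficient face must collapse once dim F − dim D[F] exceeds the Turán number t(m, p), which is ⌊m²/4⌋ for two criteria. Examples show that this threshold is exact whenever m ≥ p ≥ 2. Compact examples attain it for p = 2 and come within one of it for p ≥ 3. The same analysis yields a sharp local extension of the Barvinok–Pataki rank bound to families of right-hand sides. Finally, recognizing whether a strictly feasible decision set collapses is shown to be complete for the existential theory of the reals, even with two criteria.

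**Key words:** Multiple objective programming, efficient faces, collapsing, spectrahedra, rank bounds, Turán numbers.

## 1. Introduction

A multiple objective convex program with linear criteria may be written

$$\text{VMAX: } Dx,\quad\text{subject to } x\in X,$$

where D is a p × n matrix and $X\subseteq\mathbb R^n$ is nonempty and convex. A point $\bar x\in X$ is *efficient* when no $x\in X$ satisfies $Dx\ge D\bar x$ and $Dx\ne D\bar x$. We write $X_E$ for the set of efficient points, $Y=D[X]$ for the outcome set, and $Y_E=D[X_E]$.

Outcome set methods such as [4] rest on the observation that much of the structure of $X_E$ disappears under D. Dauer [6, 7] made this precise for polyhedra through the notion of collapsing. When a face F collapses, a full-dimensional part of its outcomes is already obtained from a smaller face.

Benson [3] extended this analysis to arbitrary convex sets. Call

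$$\delta(F)=\dim F-\dim D[F]$$

the *drop* of F. By Theorems 4.5 and 4.6 of [3], a face with drop zero cannot collapse. The converse holds for polytopes, but Example 4.2 of [3] shows that it fails in general. That article closes by asking for a characterization of the faces that collapse.

For general convex sets, no drop is large enough to force collapsing, as a Euclidean ball shows. A positive result must therefore take account of how X is described. In this article we will suppose that X is described by a linear matrix inequality and contains no line, and we will determine exactly how far the converse of Benson's result can fail.

Let t(m, k) be the largest number of edges in a k-partite graph on m vertices, the quantity in Turán's theorem [18]. For a matrix inequality of order m, we will show that a face with an r-dimensional image collapses whenever

$$\delta(F)>t(m,r+1).$$

For m ≥ r + 1 ≥ 2, we will construct efficient faces that have drop t(m, r + 1) and do not collapse. For block diagonal inequalities the threshold is the sum of the thresholds of the blocks. Blocks of order one contribute nothing, so the polyhedral criterion is a special case. At each positive drop up to the threshold both behaviors occur. Deciding whether a face collapses is NP-hard, even for two criteria and a compact decision set.

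The closest earlier result for matrix inequalities is the theorem of Barvinok [1] and Pataki [13]. It states that a solvable system of c linear equations in a positive semidefinite matrix has a solution whose rank ρ satisfies ρ(ρ + 1)/2 ≤ c. This theorem and its refinements [2, 9] concern a single right-hand side. Applied at the vertices of an r-dimensional simplex of right-hand sides, it gives solutions whose ranges lie in a common subspace of dimension at most $(r+1)\sqrt{2c}$. We will show that, for a suitable simplex with any one vertex prescribed, a subspace of dimension ρ suffices, where

$$\sum_{i=1}^{\rho}\left\lceil \frac{i}{r+1}\right\rceil\le c .$$

This gives $\rho\le\sqrt{2(r+1)c}$. The displayed inequality is best possible whenever c ≥ r + 1, and for r = 0 it is the Barvinok–Pataki bound.

Other related work concerns ranks on the boundaries of generic projected spectrahedra [17], optimal partitions in parametric semidefinite programs [12], and the order of the matrices needed to describe a ball [10]. To our knowledge, the threshold for collapsing has not been determined before.

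Section 2 contains notation and some standard facts. Section 3 proves the threshold and the rank bound. Section 4 gives the extremal examples and the complexity result. Conclusions appear in Section 5, and two proofs are deferred to the Appendix.

## 2. Notation and Preliminaries

Let $\mathbb S^m$ be the space of real symmetric m × m matrices. We write $Z\succeq0$ or $Z\succ0$ when Z is positive semidefinite or positive definite. For a nonempty convex set U, (ri U) and (aff U) denote its relative interior and affine hull, and (sub U) denotes the linear subspace parallel to (aff U).

Assume henceforth that

$$X=\{x\in M\mid A(x)\succeq0\},$$

where M is an affine subspace of $\mathbb R^n$ and $A:\mathbb R^n\to\mathbb S^m$ is an affine map with linear part L. **We assume throughout that X is nonempty and contains no line.** The resulting multiple objective program will be called problem (MLS).

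The problem has *type* $(m_1,\dots,m_q)$ when A is block diagonal with blocks $A_1,\dots,A_q$ of these orders. One may always take q = 1. A face of X is *efficient* when it lies in $X_E$, and the problem is *completely efficient* when $X_E=X$.

DEFINITION 2.1 [3, 6]. A nonempty face F of X *collapses* under D when some nonempty face $F'\subsetneq F$ satisfies $\dim D[F']=\dim D[F]$.

For $x\in X$, let R(x) be the range of A(x), and set

$$F(x)=\{z\in X\mid R(z)\subseteq R(x)\},$$

$$N(x)=\{u\in(\operatorname{sub}M)\mid \operatorname{range}L(u)\subseteq R(x),\ Du=0\}.$$

The description of faces in the next result is due to Ramana and Goldman [14]. We include the short argument.

PROPOSITION 2.1.

(a) *For each $x\in X$, F(x) is a face of X, $x\in(\operatorname{ri}F(x))$, and $\delta(F(x))=\dim N(x)$.*

(b) *If a face F contains x, then $F(x)\subseteq F$, with equality when $x\in(\operatorname{ri}F)$.*

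(c) *Suppose that $A(\hat x)\succ0$ for some $\hat x\in M$. Then $(\operatorname{aff}X)=M$. Moreover, X collapses if and only if, for some $v\ne0$, the set $X_v=\{x\in X\mid A(x)v=0\}$ is nonempty and $\dim D[X_v]=\dim D[X]$.*

*Proof.* The range of a positive combination of positive semidefinite matrices is the sum of their ranges. Hence F(x) and $X_v$ are faces.

If $z\in F(x)$, the range of L(z − x) lies in R(x). Conversely, let $u\in(\operatorname{sub}M)$, and let the range of L(u) lie in R(x). Since A(x) is positive definite on R(x), we have $x\pm\varepsilon u\in F(x)$ for small ε. Thus these vectors u form (sub F(x)), and $x\in(\operatorname{ri}F(x))$. The kernel of D on (sub F(x)) is N(x), which gives (a).

Part (b) follows from (a), since a face that meets the relative interior of a convex subset of X contains that subset [15, Theorem 18.1].

In (c), $X=F(\hat x)$, so (aff X) = M, and no set $X_v$ contains $\hat x$. Every nonempty face other than X has the form F(x) with A(x) singular, and therefore lies in some $X_v$. □

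For integers m ≥ 0 and k ≥ 1, the Turán number is

$$t(m,k)=\max\Big\{\sum_{h<i}a_ha_i\ \Big|\ a_1+\dots+a_k=m,\ \ a_1,\dots,a_k\in\mathbb Z_{\ge0}\Big\}.$$

It is nondecreasing in both arguments, with t(m, 1) = t(1, k) = 0 and t(m, 2) = ⌊m²/4⌋. The complementary number

$$s(m,k)=\frac{m(m+1)}2-t(m,k)$$

is the minimum of $\sum_i a_i(a_i+1)/2$ over the same set. The minimum occurs when the $a_i$ differ by at most one, so that

$$s(m,k)=\sum_{i=1}^m\Big\lceil \frac ik\Big\rceil=\sum_{h\ge0}\max\{m-hk,0\}\ \ge\ \frac{m(m+k)}{2k}.\tag{1}$$

For a problem of type $(m_1,\dots,m_q)$, we put $\tau_k=\sum_{j=1}^q t(m_j,k)$.

## 3. Forced Collapsing

We will use two ways of lowering the rank of a feasible point. The first is the classical step of [1, 13], which leaves the outcome unchanged. The second lets the outcome move toward that of another point without reaching it.

LEMMA 3.1. *Let $x\in X$.*

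(a) *If $N(x)\ne\{0\}$, then some $x'\in X$ satisfies $R(x')\subsetneq R(x)$ and $Dx'=Dx$.*

(b) *Let $w\in X$ satisfy $R(w)\subseteq R(x)$, and let $\rho_j$ and $\sigma_j$ be the ranks of $A_j(w)$ and $A_j(x)$. Suppose that*

$$\dim N(x)>\dim N(w)+\sum_{j=1}^q\rho_j(\sigma_j-\rho_j).\tag{2}$$

*Then there exist $x'\in X$ and $\lambda\in(0,1)$ such that*

$$R(w)\subseteq R(x')\subsetneq R(x),\qquad Dx'=(1-\lambda)Dw+\lambda Dx .$$

*Proof.* See Appendix.

THEOREM 3.1. *Let F be a nonempty face of X in problem (MLS), let $r=\dim D[F]$, and let $y\in D[F]$. Then there is a face $F'\subseteq F$ such that $y\in D[F']$, $\dim D[F']=r$, and*

$$\delta(F')\le\sum_{j=1}^q t(\rho_j,r+1),$$

*where $\rho_j$ is the rank of $A_j$ on $(\operatorname{ri}F')$.*

*Proof.* Call a sequence $x^0,\dots,x^r$ in F *admissible* when

1. $Dx^0=y$;
2. $Dx^0,\dots,Dx^r$ are affinely independent;
3. $R(x^0)\subseteq R(x^1)\subseteq\dots\subseteq R(x^r)$.

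Such sequences exist. Indeed, choose $z^0,\dots,z^r\in F$ with the first two properties, and let $x^i$ be the average of $z^0,\dots,z^i$.

Choose an admissible sequence that minimizes $\sum_i\dim R(x^i)$, and let $\rho_{ji}$ be the rank of $A_j(x^i)$. We claim that $N(x^0)=\{0\}$ and that

$$\dim N(x^i)\le\dim N(x^{i-1})+\sum_{j=1}^q\rho_{j,i-1}(\rho_{ji}-\rho_{j,i-1}),\qquad i=1,\dots,r.\tag{3}$$

If $N(x^0)\neq\{0\}$, replace $x^0$ by the point x′ of Lemma 3.1(a). If (3) fails for some i, replace $x^i$ by the point x′ of Lemma 3.1(b), taking $w=x^{i-1}$ and $x=x^i$.

In either case, x′ belongs to F by Proposition 2.1(b), and the ranges remain nested. In the first case, the outcomes are unchanged. In the second, only $Dx^i$ changes. It becomes $(1-\lambda)Dx^{i-1}+\lambda Dx^i$ with λ ≠ 0, so the outcomes remain affinely independent. The new sequence is therefore admissible and has a smaller sum of ranks. This contradiction proves the claim.

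Set $F'=F(x^r)$. This face lies in F and contains every $x^i$. Hence $y\in D[F']$ and $\dim D[F']=r$. Let $a_{j0}=\rho_{j0}$, and let $a_{ji}=\rho_{ji}-\rho_{j,i-1}$ for i ≥ 1. For each j, these r + 1 nonnegative integers sum to $\rho_{jr}=\rho_j$. Adding the inequalities (3), we obtain

$$\delta(F')=\dim N(x^r)\le\sum_{j=1}^q\ \sum_{0\le h<i\le r}a_{jh}a_{ji}\le\sum_{j=1}^q t(\rho_j,r+1).\qquad\square$$

REMARK 3.1. The proof is constructive. Starting from any admissible sequence, at most (r + 1)m replacements are needed, and each uses only linear equations and eigenvalue computations. The recursion (3) has the same form as the edge count in Erdős's proof of Turán's theorem [8].

COROLLARY 3.1. *In problem (MLS), a face F with $\dim D[F]=r$ collapses whenever $\delta(F)>\tau_{r+1}$. In particular, every efficient face with $\delta(F)>\tau_p$ collapses.*

*Proof.* The face F′ of Theorem 3.1 satisfies $\delta(F')\le\tau_{r+1}<\delta(F)$, so F′ ≠ F. If F is efficient, then D[F] has no interior point in $\mathbb R^p$. Hence r + 1 ≤ p. □

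When all blocks have order one, $\tau_{r+1}=0$. We then recover the fact that a face of a polyhedron without lines collapses whenever its drop is positive (cf. [6]). More generally, adding linear inequalities to a problem never raises the threshold. The exclusion of lines is needed, since appending unrestricted variables that D ignores raises every drop without affecting collapsing.

The freedom to prescribe y in Theorem 3.1 gives the following statement in outcome space.

COROLLARY 3.2. *In problem (MLS), every r-dimensional face $G\subseteq Y_E$ of Y is a union of r-dimensional sets $D[F']$, where each F′ is an efficient face of X of dimension at most $r+\tau_{r+1}$.*

*Proof.* By Proposition 2.1 and Theorem 3.4 of [3], the set $F=\{x\in X\mid Dx\in G\}$ is an efficient face of X. Apply Theorem 3.1 to F at each $y\in G$. □

We now derive the rank bound. Let $\mathcal A:\mathbb S^m\to\mathbb R^c$ be linear, and consider the system

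$$\mathcal A(Z)=y,\qquad Z\succeq0,\tag{4}$$

where y ranges over an affine subspace T of $\mathbb R^c$. Let Ω be the convex set of all $y\in T$ for which (4) is solvable.

THEOREM 3.2. *Suppose that Ω is nonempty and has dimension r. For each $y^0\in\Omega$, there exist an r-dimensional simplex $\Delta\subseteq\Omega$ with vertex $y^0$, an affine map $Z:\Delta\to\mathbb S^m$, and a subspace $H\subseteq\mathbb R^m$ with the following properties.*

(a) *For every $y\in\Delta$, the matrix Z(y) solves (4) and has its range in H.*

(b) *The dimension ρ of H satisfies $s(\rho,r+1)\le c$. In particular, $\rho\le\sqrt{2(r+1)c}$.*

*For almost every $y^0\in\Omega$, with respect to Lebesgue measure on $(\operatorname{aff}\Omega)$, one may instead require that $y^0\in(\operatorname{ri}\Delta)$.*

*Proof.* Let $X=\{Z\succeq0\mid\mathcal A(Z)\in T\}$ and $D=\mathcal A$. The set X contains no line, and D[X] = Ω. Apply Theorem 3.1 with F = X and $y=y^0$. Let H be the common range of the matrices in (ri F′).

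Choose $Z^0,\dots,Z^r\in F'$ with affinely independent images, the first of which is $y^0$. Affine interpolation between these matrices gives Δ and Z satisfying (a).

The symmetric matrices with range in H form a space of dimension ρ(ρ + 1)/2. By Proposition 2.1(a), δ(F′) is the dimension of the kernel of $\mathcal A$ on this space. Therefore

$$\frac{\rho(\rho+1)}2-c\le\delta(F')\le t(\rho,r+1).$$

Together with (1), this gives (b).

For the last assertion we may assume that r ≥ 1. Let O be the union of the relative interiors of all the simplices so obtained. Each point of the measurable set $\Omega\setminus O$ is a vertex of an r-dimensional simplex whose relative interior lies in O. Thus $\Omega\setminus O$ has density one at none of its points. By the Lebesgue density theorem, it has measure zero. □

The next example shows that the simplex in Theorem 3.2 cannot be prescribed in full.

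EXAMPLE 3.1. Let Z have order (r + 1)d, with diagonal blocks $Z_0,\dots,Z_r$ of order d. Impose the c = d(d + 1)/2 + r equations

$$Z_0+\dots+Z_r=I,\qquad \operatorname{tr}Z_i=d\,\theta_i,\quad i=1,\dots,r.$$

The feasible parameters θ form a simplex. At each of its vertices, the only positive semidefinite solution has one diagonal block equal to I and all other entries zero. A subspace H that serves all of the vertices must therefore have dimension (r + 1)d. For fixed r and large d, this is asymptotic to $(r+1)\sqrt{2c}$.

## 4. Extremal Examples and the Recognition of Collapsing

We now show that Corollary 3.1 cannot be improved. Fix p ≥ 2 and a type $(m_1,\dots,m_q)$ with $m_1\ge p$, and let $m=m_1+\dots+m_q$.

In the next three examples, the decision variable is a block diagonal symmetric matrix Z of this type, and A(Z) = Z. The criteria are

$$\theta_1,\ \dots,\ \theta_{p-1},\ -(\theta_1+\dots+\theta_{p-1}),\tag{5}$$

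where each $\theta_i$ is an entry of Z. Since the criteria sum to zero, every feasible point is efficient.

EXAMPLE 4.1. Divide the indices of each block into consecutive groups of size p, allowing the last group of the block to be shorter. Put $\theta_0=1$. For each group $\{\ell,\dots,\ell+g-1\}$, require that

$$Z_{\ell,\ell+i}=\theta_i\quad(0\le i<g),\qquad Z_{\ell h}=0\quad(h\ge\ell+g,\ h\text{ in the block of }\ell).\tag{6}$$

All other entries on or above the diagonal within the blocks are free. Let M consist of the matrices that satisfy (6) for some $\theta\in\mathbb R^{p-1}$. For one block of order six and p = 3, these are the symmetric matrices of the form

$$\begin{pmatrix}
1&\theta_1&\theta_2&0&0&0\\
\theta_1&*&*&*&*&*\\
\theta_2&*&*&*&*&*\\
0&*&*&1&\theta_1&\theta_2\\
0&*&*&\theta_1&*&*\\
0&*&*&\theta_2&*&*
\end{pmatrix}.$$

In block j, (6) prescribes $m_j+(m_j-p)+\cdots=s(m_j,p)$ entries, so $t(m_j,p)$ entries are free. The identity matrix belongs to M. Hence (aff X) = M, dim D[X] = p − 1, and

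$$\delta(X)=\tau_p .$$

To see that X does not collapse, let v ≠ 0. Let $\{\ell,\dots,\ell+g-1\}$ be the first group on which v is not identically zero. In row ℓ of the equation Zv = 0, the entries to the left of this group multiply zero components of v. The entries to its right vanish. Thus every $Z\in X_v$ satisfies

$$v_\ell+\theta_1v_{\ell+1}+\dots+\theta_{g-1}v_{\ell+g-1}=0 .$$

The left-hand side is a nonzero affine function of θ. Therefore $X_v$ is empty or $\dim D[X_v]\le p-2$. By Proposition 2.1(c), X does not collapse.

EXAMPLE 4.2. Add the equation tr Z = m to Example 4.1. The decision set becomes compact and still contains I. Since $Z_{22}$ is a free entry, the new equation can be solved for it. Hence dim D[X] = p − 1 and $\delta(X)=\tau_p-1$. The argument of Example 4.1 again shows that X does not collapse.

EXAMPLE 4.3. Let p = 2, and write θ for $\theta_1$. Let block j of Z be

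$$\begin{pmatrix}\theta I&C_j\\ C_j^T&(1-\theta)I\end{pmatrix},$$

where $C_j$ is a free matrix with $\lfloor m_j/2\rfloor$ rows and $\lceil m_j/2\rceil$ columns. Then X is compact and contains I/2. Also, dim D[X] = 1 and $\delta(X)=\tau_2$.

Let v ≠ 0, and choose a block j on which v has a nonzero component (v′, v″), partitioned as above. Every $Z\in X_v$ satisfies

$$\theta\|v'\|^2=-(v')^TC_jv''=(1-\theta)\|v''\|^2 .$$

This equation determines θ. Hence X does not collapse.

THEOREM 4.1. *Let p ≥ 2, and let $(m_1,\dots,m_q)$ be a type with $m_1\ge p$. Among the completely efficient problems (MLS) of this type with p criteria and $\dim D[X]=p-1$, the following occur.*

(a) *For each integer d with $0\le d\le\tau_p$, there is a problem in which $\delta(X)=d$ and X does not collapse. If $d<\tau_p$ or p = 2, then X can be chosen compact.*

(b) *For each integer d with $1\le d\le\tau_p$, there is a problem in which $\delta(X)=d$ and X collapses.*

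*Proof.* Examples 4.1 and 4.3 prove (a) for $d=\tau_p$. For smaller d, start with Example 4.2. Write $(\operatorname{sub}M)=K\oplus N$, where N is the kernel of D on (sub M). Replace M by I + K + N′, where N′ is a d-dimensional subspace of N. The new decision set is compact, contains I, has an image of dimension p − 1, and has drop d. Each set $X_v$ can only shrink, so the new set does not collapse.

For (b), use the criteria (5) with $\theta_i=Z_{ii}$. Let $Z_{pp}$ and d − 1 entries above the diagonal within the blocks be free. There are enough such entries, since $\tau_p\le\sum_j m_j(m_j-1)/2$. Give all remaining entries their values in the identity matrix. Then δ(X) = d. The feasible diagonal matrices with $Z_{pp}=0$ realize every θ ≥ 0, so X collapses by Proposition 2.1(c). □

REMARK 4.1. Complete efficiency is only a convenience here. Append a variable ξ with 0 ≤ ξ ≤ 1, and subtract it from the last criterion. The efficient set is then the proper face X × {0}. The two new blocks have order one, so $\tau_p$ is unchanged.

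COROLLARY 4.1. *Let m ≥ r + 1 and $c\ge s(m,r+1)$. There is a system (4) with c equations and $\dim\Omega=r$ in which every subspace H that satisfies Theorem 3.2(a) on an r-dimensional simplex has dimension m. Thus the inequality $s(\rho,r+1)\le c$ is best possible whenever c ≥ r + 1.*

*Proof.* For r = 0, use the equations Z = I. For r ≥ 1, use the s(m, r + 1) equations (6) with one block and p = r + 1, and regard θ as parametrizing the right-hand side. In either case, repeat equations until there are c of them.

The case r = 0 is clear. If r ≥ 1 and some v ≠ 0 were orthogonal to H, then the set $X_v$ of Example 4.1 would have an r-dimensional image. This was shown to be impossible.

Finally, s(r + 1, r + 1) = r + 1. So when c ≥ r + 1, the largest m with s(m, r + 1) ≤ c satisfies m ≥ r + 1. □

By Theorem 4.1, dimensions alone do not decide collapsing when the drop lies between 1 and $\tau_p$. The next result shows that no test of any kind decides collapsing in polynomial time, unless P = NP. Recall that ∃ℝ is the class of problems that reduce in polynomial time to the existential theory of the reals, and that it contains NP [16].

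THEOREM 4.2. *For instances of problem (MLS) with rational data, $M=\mathbb R^n$ and $A(0)=I$, deciding whether X collapses is ∃ℝ-complete. It remains ∃ℝ-hard when p = 2, X is compact, and the problem is completely efficient.*

*Proof.* See Appendix.

## 5. Some Conclusions and Open Questions

For decision sets that are given by linear matrix inequalities and contain no line, the results settle how much the drop of a face can say about collapsing. A drop of zero rules it out, as Benson showed. A drop above the Turán threshold forces it. When some block has order at least p ≥ 2, every intermediate drop is compatible with either behavior for efficient faces with (p − 1)-dimensional images.

One case is not completely settled. For compact decision sets with $m_1\ge p\ge3$, the largest drop of an efficient face that does not collapse is either $\tau_p-1$ or $\tau_p$. We have not determined which.

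It would also be of interest to classify the sets that attain the threshold. Examples 4.1 and 4.3 show that, unlike the extremal graph in Turán's theorem, they are not unique.

## 6. Appendix

*Proof of Lemma 3.1.* Replacing A by $SAS^T$, for a nonsingular matrix S, changes neither X nor any rank or inclusion between ranges. We will use such replacements freely.

For (a), assume that A(x) = diag(I, 0), and choose a nonzero $u\in N(x)$. Then L(u) = diag(E, 0). We have E ≠ 0, since otherwise X would contain the line through x in the direction u. After multiplying u by a suitable nonzero real number, possibly negative, we may assume that the least eigenvalue of E is −1. Then I + E is positive semidefinite and singular, and x′ = x + u has the required properties.

For (b), consider block j. In an orthonormal basis adapted to the two ranges,

$$A_j(w)=\begin{pmatrix}P_j&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
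A_j(x)=\begin{pmatrix}Q_j&C_j&0\\C_j^T&B_j&0\\0&0&0\end{pmatrix}.$$

The diagonal blocks have orders $\rho_j$, $\sigma_j-\rho_j$ and $m_j-\sigma_j$, any of which may be zero. Both $P_j$ and the leading submatrix of $A_j(x)$ of order $\sigma_j$ are positive definite. Congruence by

$$S_j=\begin{pmatrix}I&-C_jB_j^{-1}&0\\0&B_j^{-1/2}&0\\0&0&I\end{pmatrix}$$

leaves $A_j(w)$ unchanged and turns $A_j(x)$ into $\operatorname{diag}(Q_j-C_jB_j^{-1}C_j^T,\,I,\,0)$.

Do this in every block, and then group corresponding indices together. We obtain

$$A(w)=\operatorname{diag}(P,0,0),\qquad A(x)=\operatorname{diag}(Q,I,0),$$

with $P\succ0$ and $Q\succ0$. For $u\in N(x)$,

$$L(u)=\begin{pmatrix}L_{11}(u)&L_{12}(u)&0\\L_{12}(u)^T&L_{22}(u)&0\\0&0&0\end{pmatrix}.$$

The congruence respects the original blocks. Hence at most $\sum_j\rho_j(\sigma_j-\rho_j)$ entries of $L_{12}$ are not identically zero.

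By (2), the subspace $\{u\in N(x)\mid L_{12}(u)=0\}$ has dimension greater than dim N(w). Those of its elements that also satisfy $L_{22}(u)=0$ belong to N(w). We may therefore choose $u\in N(x)$ with $L_{12}(u)=0$ and $L_{22}(u)\ne0$. As in (a), scale u so that the least eigenvalue of $L_{22}(u)$ is −1.

Choose α > 0 so large that $\alpha P+Q+L_{11}(u)\succ0$, and let

$$x'=\frac{\alpha w+(x+u)}{1+\alpha}.$$

Then $x'\in M$, and

$$A(x')=\frac1{1+\alpha}\operatorname{diag}\big(\alpha P+Q+L_{11}(u),\ I+L_{22}(u),\ 0\big).$$

The first block is positive definite, and the second is positive semidefinite and singular. Hence $x'\in X$ and $R(w)\subseteq R(x')\subsetneq R(x)$. Since Du = 0, the formula for Dx′ holds with λ = 1/(1 + α). □

*Proof of Theorem 4.2.* Since A(0) = I, the dimension r of D[X] is the rank of D. By Proposition 2.1(c), X collapses if and only if there exist vectors $v,x^0,\dots,x^r$ and matrices $B_0,\dots,B_r,K$ such that

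$$v^Tv=1,\qquad A(x^i)=B_iB_i^T,\qquad A(x^i)v=0\qquad(i=0,\dots,r),$$

$$K\,[\,D(x^1-x^0),\dots,D(x^r-x^0)\,]=I.$$

This is a polynomial system of polynomial size, so the problem belongs to ∃ℝ.

For hardness, we use the fact that it is ∃ℝ-complete to decide whether polynomials $f_1,\dots,f_e$ of degree at most two, with integer coefficients, have a common zero $z\in\mathbb R^k$ (see [16]). We may assume that k ≥ 1. We first express this as a rank condition, in the spirit of [5].

Write $f_h(z)=(1,z)^TQ_h(1,z)$ with $Q_h$ rational. For $(\theta,z)\in\mathbb R\times\mathbb R^k$, let C(θ, z) be the matrix that sends $v=(v_0,\dots,v_k)$ to the vector with components

$$\theta v_i-z_iv_0\quad(i=1,\dots,k),\qquad(\theta,z)^TQ_hv\quad(h=1,\dots,e).$$

The map $(\theta,z)\mapsto C(\theta,z)$ is linear and injective. When θ ≠ 0, the first k components vanish exactly when v is a multiple of (1, z/θ). Consequently, for θ ≠ 0,

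$$\ker C(\theta,z)\ne\{0\}\iff f_1(z/\theta)=\dots=f_e(z/\theta)=0.\tag{7}$$

Let W range over the matrices in $\mathbb S^{k+1}$ of trace zero, expressed in a standard rational basis. Define X by

$$A(\theta,z,W)=\begin{pmatrix}I&C(\theta,z)\\C(\theta,z)^T&I+W\end{pmatrix}\succeq0,$$

and take the two criteria θ and −θ. This instance can be constructed in polynomial time. It is completely efficient, A(0) = I, and dim D[X] = 1. Since A is injective and has constant trace, X is compact.

Suppose that X collapses. Then the matrices at two feasible points (θ, z, W) and (θ′, z′, W′) with θ ≠ θ′ have a common nonzero kernel vector (w, v). The first block row gives

$$w+C(\theta,z)v=0=w+C(\theta',z')v .$$

Hence v ≠ 0 and C(θ − θ′, z − z′)v = 0. By (7), the polynomials have a common zero.

Conversely, let z be a common zero, and put v = (1, z) and C = C(1, z). Then Cv = 0. Let Π be the orthogonal projection onto $v^\perp$, and define W by

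$$I+W=\frac{k+1}{k}\,\Pi .$$

This matrix W has trace zero. Since Cv = 0, we have $I+W\succeq\varepsilon^2C^TC$ for all sufficiently small ε ≥ 0. By the Schur complement criterion, the points (ε, εz, W) are then feasible. Their matrices all annihilate (0, v), and their outcomes fill a line segment. By Proposition 2.1(c), X collapses. □
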